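\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{propositionA}{Proposition A.1}

\newcommand\rmu{\mathrm{u}}
\newcommand\bbi{\mathbb{I}}
\newcommand\bbr{\mathbb{R}}
\newcommand\im{\mathrm{im}}

\title{A short proof of the quantitative Fundamental Lemma via a latent signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable discrete-time linear time-invariant system of order $n$, Willems' Fundamental Lemma states that one experiment spans all trajectories of length $L$ if its input is persistently exciting (PE) of order $L+n$.
Berberich et al.\ strengthened this result by an explicit, matrix-valued lower bound on the richness of the input-state data.
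We give a short and self-contained proof of their theorem, with the same assumptions and the same bound.
The input and the state are written as moving averages of one latent signal, which is PE whenever the input is.
The data matrix is then a product of two surjective matrices, and both statements follow from this factorization.
The proof needs no left-kernel argument, no output reachability, and no rank computation for structured matrices.
\end{abstract}

\section{Introduction}
A single experiment can replace the model of a controllable linear time-invariant (LTI) system: if the input is persistently exciting (PE) of sufficiently high order, then the windows of the measured data span all trajectories of the same length.
This is the Fundamental Lemma of Willems et al.~\cite{willems2005}, on which a large part of data-driven control rests, see the survey~\cite{markovsky2021}.
The original behavioral proof and the state-space proof in~\cite{waarde2020} study the vectors that annihilate the data, and they yield rank conditions.
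A constructive proof for single-input systems appears in~\cite{markovsky2023}, and singular value bounds in terms of a scalar PE level appear in~\cite{coulson2022,coulson2023}.

Berberich et al.~\cite[Theorem III.2]{berberich2023} proved the lemma together with a matrix-valued lower bound on the Gram matrix of the input-state data.
Following Green and Moore~\cite{green1986}, they filter the data with a polynomial $d$ that annihilates the system matrix.
The filtered data equal a structured matrix $Z$ times the Hankel matrix of the input, and a separate argument shows that $Z$ has full row rank.
This is the simplest earlier proof of the full theorem known to us, and recent work on input design relies on the same argument~\cite{wang2026}.

In this paper, we run the filter in the opposite direction: we look for a signal $v$ which the filter maps to the input $u$.
If the system is controllable, then $v$ can be chosen such that the \emph{unfiltered} input-state data matrix $W$ satisfies
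\begin{align*}
W=Z\,H_{L+n}(v),
\end{align*}
where $n$ is the system order and $H_{L+n}(v)$ is the Hankel matrix of $v$ of depth $L+n$.
This simplifies the proof in two ways:
1) the rank of $Z$ need not be computed, because every trajectory has such a factorization, so that $Z$ is automatically surjective;
2) the transfer of excitation is immediate, because the columns of $H_{L+n}(u)$ are linear combinations of those of $H_{L+n}(v)$.

The signal $v$ is a classical object.
It is the partial state of a right matrix fraction description~\cite{kailath1980}, or the latent variable of an image representation~\cite{polderman1998}.
Such signals have been used, e.g., in adaptive pole placement~\cite{elliott1985} and in continuous-time data-driven control~\cite{schmitz2024}.
The work closest to our approach is that of Li et al.~\cite{li2026}.
Building on~\cite{ding2014}, they factor the input-output Hankel matrix through the Hankel matrix of a latent signal defined by a state feedback, and they propose this as a route to a constructive proof.
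However, the equality of images in~\cite[Corollary 1]{li2026} is derived from the Fundamental Lemma itself, and PE of the latent signal appears there only as a hypothesis.
Our contribution is to choose the latent signal such that the input is a moving average of it with \emph{scalar} coefficients.
This choice makes the latent signal inherit PE from the input, and it produces exactly the matrix $Z$ of~\cite{berberich2023}.

We construct the latent signal and show that it is PE in Section~\ref{sec:latent}, before proving the theorem in Section~\ref{sec:WFL}.
The appendix, which is not needed for the proof, determines the best constant in the bound that is independent of the data length.

\subsubsection*{Notation}
The integers from $a$ to $b$ form the set $\bbi_{[a,b]}$.
We use $I_m$ for the $m\times m$ identity, $\im$ for the image of a matrix, and $\succeq$, $\succ$ for the semidefinite and definite orderings.
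A matrix is called surjective if it has full row rank.
For a sequence $\{s_k\}_{k=a}^b$, the column vector $s_{[i,j]}$ stacks $s_i,\dots,s_j$, and
\begin{align*}
H_L(s)=\begin{bmatrix}s_{[a,a+L-1]}&s_{[a+1,a+L]}&\cdots&s_{[b-L+1,b]}\end{bmatrix}.
\end{align*}

\section{Persistence of excitation of a latent signal}\label{sec:latent}
Section~\ref{subsec:setting} fixes the system class and the PE notion.
In Section~\ref{subsec:generate}, we generate each trajectory of a controllable system from a latent signal, and in Section~\ref{subsec:transfer}, we pass excitation from the input to this signal.

\subsection{System class and PE notion}\label{subsec:setting}
We study the system
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{align}
where $x_k\in\bbr^n$, $u_k\in\bbr^m$, and $y_k\in\bbr^p$.
It is controllable if $\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}$ is surjective, i.e., if every state can be reached from the origin in $n$ steps.
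Throughout, $L$ is a positive integer.
We use the PE notions of~\cite{willems2005} and~\cite{berberich2023}.

\begin{definition}
A sequence $u$ is PE of order $L$ if $H_L(u)$ is surjective.
Given $K\succ0$, it is $K$-PE of order $L$ if $H_L(u)H_L(u)^\top\succeq K$.
\end{definition}

\subsection{Which signal generates a trajectory?}\label{subsec:generate}
As in~\cite{berberich2023}, fix any real polynomial $d(z)=\sum_{j=0}^nd_jz^{n-j}$ with
\begin{align}\label{eq:d}
d(A)=0,\qquad d_0\neq0,\qquad\sum_{j=0}^nd_j^2=1.
\end{align}
The normalized characteristic polynomial of $A$ is one such choice, by the Cayley--Hamilton theorem.
Let
\begin{align}\label{eq:P}
P_0=0,\qquad P_{j+1}=AP_j+d_jB,\quad j\in\bbi_{[0,n]}.
\end{align}
This is Horner's scheme for $d(A)B$, so that $P_{n+1}=d(A)B=0$.

\begin{lemma}\label{lem:latent}
Let~\eqref{eq:sys} be controllable.
For every trajectory $\{u_k,x_k\}_{k=0}^{N-1}$ of any length $N\geq1$, there is a sequence $\{v_k\}_{k=-n}^{N-1}$ in $\bbr^m$ such that, for $k\in\bbi_{[0,N-1]}$,
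\begin{align}
u_k&=\sum_{j=0}^nd_jv_{k-j},\label{eq:u}\\
x_k&=\sum_{j=0}^nP_jv_{k-j}.\label{eq:x}
\end{align}
\end{lemma}
\begin{proof}
Extend the trajectory into the past by inputs $u_{-n},\dots,u_{-1}$ which steer $x_{-n}=0$ to $x_0$.
Set $v_k=0$ for $k<-n$ and, using $d_0\neq0$, solve~\eqref{eq:u} successively for $v_{-n},\dots,v_{N-1}$.
Both sides of~\eqref{eq:x} vanish at $k=-n$.
If~\eqref{eq:x} holds at time $k$, then
\begin{align*}
x_{k+1}=\sum_{j=0}^n(AP_j+d_jB)v_{k-j}
\stackrel{\eqref{eq:P}}{=}\sum_{j=1}^{n+1}P_jv_{k+1-j}.
\end{align*}
Since $P_0=P_{n+1}=0$, this is~\eqref{eq:x} at time $k+1$.
\end{proof}

Lemma~\ref{lem:latent} is the time-domain form of writing $(zI_n-A)^{-1}B$ over the common denominator $d(z)$, compare~\cite{kailath1980}.
No coprimeness or canonical form is involved, and $v$ need not be unique.

\subsection{Does a PE input imply a PE latent signal?}\label{subsec:transfer}
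For $N\geq L+n$, we abbreviate
\begin{align*}
U=H_{L+n}(u),\qquad V=H_{L+n}(v).
\end{align*}
The columns of $V$ are $\nu_k=v_{[k-n,k+L-1]}$, $k\in\bbi_{[0,N-L]}$.

\begin{lemma}\label{lem:transfer}
If~\eqref{eq:u} holds for $k\in\bbi_{[0,N-1]}$, then $\im(U)\subseteq\im(V)$ and $UU^\top\preceq(n+1)VV^\top$.
\end{lemma}
\begin{proof}
By~\eqref{eq:u}, the columns of $U$ are
\begin{align}\label{eq:columns}
u_{[k-n,k+L-1]}=\sum_{j=0}^nd_j\nu_{k-j},\quad k\in\bbi_{[n,N-L]},
\end{align}
which gives the inclusion.
For any vector $a$, the Cauchy--Schwarz inequality and $\sum_jd_j^2=1$ then give
\begin{equation*}
\lVert U^\top a\rVert_2^2\leq\sum_{k=n}^{N-L}\sum_{j=0}^n(a^\top\nu_{k-j})^2\leq(n+1)\lVert V^\top a\rVert_2^2.\qedhere
\end{equation*}
\end{proof}

The last estimate is the one used in~\cite{green1986,berberich2023}, applied here to the latent signal instead of the measured data.
It is essential that the $d_j$ are scalars.
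With matrix coefficients, as in a general image representation, the sum in~\eqref{eq:columns} need not be a linear combination of columns of $V$.

\section{A short proof of the quantitative Fundamental Lemma}\label{sec:WFL}
We now prove~\cite[Theorem III.2]{berberich2023}.
It concerns the input-state data matrix
\begin{align*}
W=\begin{bmatrix}x_0&x_1&\cdots&x_{N-L}\\
u_{[0,L-1]}&u_{[1,L]}&\cdots&u_{[N-L,N-1]}\end{bmatrix}
\end{align*}
and the $(n+mL)\times m(L+n)$ matrix
\begin{align}\label{eq:Z}
Z=\begin{bmatrix}
P_n&\cdots&P_0&&\\
d_nI_m&\cdots&d_0I_m&&\\
&\ddots&&\ddots&\\
&&d_nI_m&\cdots&d_0I_m
\end{bmatrix}.
\end{align}
Here, blank blocks are zero, and the coefficients $d_j$ fill $L$ block rows, each shifted by one block relative to the previous one.
This is the matrix $Z$ of~\cite[(21)]{berberich2023}.
Indeed,~\eqref{eq:P} gives $P_j=\sum_{q=1}^jd_{j-q}A^{q-1}B$, so the block called $M_j$ there is $P_j$ stacked on $d_jI_m$.
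We write $\bar y(\bar x_0,\bar u)\in\bbr^{pL}$ for the stacked output of~\eqref{eq:sys} under the initial state $\bar x_0$ and the input $\bar u\in\bbr^{mL}$.

\begin{theorem}\label{thm:WFL}
Let~\eqref{eq:sys} be controllable, and let $\{u_k,x_k,y_k\}_{k=0}^{N-1}$ be a trajectory with arbitrary initial state.
If $u$ is PE of order $L+n$, then $W$ is surjective and
\begin{align}\label{eq:image}
\im\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}
=\left\{\begin{bmatrix}\bar u\\\bar y(\bar x_0,\bar u)\end{bmatrix}
\,\middle|\,\begin{matrix}\bar x_0\in\bbr^n,\\\bar u\in\bbr^{mL}\end{matrix}\right\}.
\end{align}
If $u$ is $K_\rmu$-PE of order $L+n$, then, in addition,
\begin{align}\label{eq:bound}
WW^\top\succeq\frac{1}{n+1}ZK_\rmu Z^\top\succ0.
\end{align}
\end{theorem}
\begin{proof}
Take $v$ from Lemma~\ref{lem:latent}.
Stacking~\eqref{eq:x} and~\eqref{eq:u} gives
\begin{align}\label{eq:factor}
\begin{bmatrix}x_k\\u_{[k,k+L-1]}\end{bmatrix}=Zv_{[k-n,k+L-1]},
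\quad\text{i.e.,}\quad W=ZV.
\end{align}
The first identity holds for every trajectory, with its own $v$, and its left-hand side at $k=0$ can be any vector.
Hence, $Z$ is surjective.
Since $U$ is surjective, so is $V$ by Lemma~\ref{lem:transfer}, and therefore so is $W=ZV$.

For any $g\in\bbr^{N-L+1}$, linearity and time invariance show that $(H_L(u)g,H_L(y)g)$ is the input-output trajectory whose initial state and input are the two parts of $Wg$.
As $Wg$ takes every value,~\eqref{eq:image} follows.

Finally, Lemma~\ref{lem:transfer} yields
\begin{align}\label{eq:gram}
WW^\top=ZVV^\top Z^\top\succeq\frac{1}{n+1}ZUU^\top Z^\top.
\end{align}
This implies~\eqref{eq:bound}, because $UU^\top\succeq K_\rmu\succ0$ and $Z$ is surjective.
\end{proof}

The two lemmas and the lines above form the entire proof.
For comparison, the proof in~\cite{berberich2023} uses
\begin{enumerate}
\item an input-output recursion from~\cite{green1986}, applied to an auxiliary system with output $(x_k,u_k)$;
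\item a second calculation, which extends this recursion by the remaining $L-1$ inputs;
\item the passage from controllability to output reachability of the auxiliary system and, again by~\cite{green1986}, to full row rank of the coefficient matrix of the recursion;
\item the block structure of $Z$, to deduce that $Z$ has full row rank.
\end{enumerate}
The single induction in Lemma~\ref{lem:latent} replaces these four steps, since it yields the factorization and the surjectivity of $Z$ at once.
The two proofs share the polynomial $d$, the Cauchy--Schwarz estimate, and the standard superposition step leading to~\eqref{eq:image}, cf.~\cite[Lemma 2]{persis2020}.

The proof in~\cite{waarde2020}, which does not give~\eqref{eq:bound}, starts from a vector in the left kernel of $W$.
It builds $n+1$ annihilators of a deeper data matrix, shows that they are linearly dependent, and combines them via the Cayley--Hamilton theorem to conclude that the vector is zero.
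Here, the rank statement needs only Lemma~\ref{lem:latent} and the inclusion $\im(U)\subseteq\im(V)$.

The factorization also shows what each assumption is for.
Controllability makes the first factor in $W=ZV$ surjective, and PE does the same for the second.
The order $L+n$ arises because a window of length $L$ is generated by $L+n$ samples of $v$.
For a controllable single-input system, $Z$ is square and thus invertible, so that $W$ is surjective if and only if $v$ is PE of order $L+n$.

The derivation of the first inequality in~\eqref{eq:bound} in~\cite{berberich2023} does not use controllability.
Our argument covers this case as well.

\begin{corollary}
If $u$ is $K_\rmu$-PE of order $L+n$, then $WW^\top\succeq\frac{1}{n+1}ZK_\rmu Z^\top$ holds even if~\eqref{eq:sys} is not controllable.
\end{corollary}
\begin{proof}
Inequality~\eqref{eq:gram} did not use PE.
Apply it to the controllable pair $(A,\begin{bmatrix}B&I_n\end{bmatrix})$ with the input $(u_k,0)$ and the same $x_0$ and $d$.
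The states are unchanged, and $W$ and $ZU$ only gain zero rows, in the same positions.
Deleting these rows gives $WW^\top\succeq\frac{1}{n+1}ZUU^\top Z^\top$ for the original system, and $UU^\top\succeq K_\rmu$ completes the proof.
\end{proof}

\section{Conclusion}
We proved the Fundamental Lemma for controllable LTI systems, together with the matrix-valued bound of~\cite{berberich2023}, from one exact factorization of the input-state data matrix.
The system enters through a single induction, which constructs a latent signal.
The excitation enters through the fact that the input is a moving average of this signal with scalar coefficients.

\section*{Appendix: On the constant in Theorem~\ref{thm:WFL}}
The factor $n+1$ in~\eqref{eq:bound} is an estimate for the squared gain of the filter $d$.
Define this gain as $\mu=\max_{|z|=1}|d(z)|$, and note that $\mu^2\leq n+1$ by~\eqref{eq:d} and the Cauchy--Schwarz inequality.

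\begin{propositionA}
Under the assumptions of Theorem~\ref{thm:WFL}, the bound~\eqref{eq:bound} holds with $1/\mu^2$ in place of $1/(n+1)$.
For any fixed controllable system, $d$, and $L$, no larger constant is valid for all $N$, $x_0$, $u$, and $K_\rmu$.
\end{propositionA}
\begin{proof}
Extend the scalar sequence $a^\top\nu_k$ by zero outside $\bbi_{[0,N-L]}$.
By~\eqref{eq:columns}, the vector $U^\top a$ is a segment of its convolution with $(d_0,\dots,d_n)$.
Parseval's identity gives $\lVert U^\top a\rVert_2\leq\mu\lVert V^\top a\rVert_2$, so $\mu^2$ may replace $n+1$ in~\eqref{eq:gram}.

Conversely, suppose a constant $c>0$ is valid, and let $x_0=0$ and $N\geq m(L+n)^2$.
The choice $K_\rmu=UU^\top$ gives
\begin{align}\label{eq:sharp}
WW^\top\succeq c\,ZUU^\top Z^\top
\end{align}
for every input that is PE of order $L+n$.
One such input is obtained by concatenating the standard basis vectors of $\bbr^{m(L+n)}$ and appending zeros.
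Thus, $\det(UU^\top)$ is a nonzero polynomial in $u$, the PE inputs are dense, and~\eqref{eq:sharp} holds for all inputs by continuity.
If $s_k$ denotes the first component of $u_k$, then diagonal entry number $n+1$ of~\eqref{eq:sharp} reads
\begin{align*}
\sum_{k=0}^{N-L}|s_k|^2\geq c\sum_{k=n}^{N-L}\Big|\sum_{j=0}^nd_js_{k-j}\Big|^2.
\end{align*}
Adding the inequalities for the real and imaginary parts extends this to complex sequences.
For $s_k=z^k$ with $|z|=1$ and $|d(z)|=\mu$, we obtain $N-L+1\geq c\mu^2(N-L-n+1)$.
Letting $N\to\infty$ shows $c\leq1/\mu^2$.
\end{proof}

\end{document}
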